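# From the characteristic imset to the essential graph: a connectivity criterion and a matching lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The characteristic imset is a 0-1-vector representing a Bayesian network (BN) structure. Studený, Hemmecke and Lindner (2010) recover the essential graph from it by iterating Meek's orientation rules, and ask whether these rules can be avoided. We show that they can, and determine how simple a replacement can be. The arrows of the essential graph are characterized by two connectivity conditions in *undirected* graphs, which are read off from the imset components for sets of cardinality 2 and 3. Hence, if the input is known to come from a BN structure, the essential graph can be computed in logarithmic space. Conversely, this task is hard for logarithmic space, even when the underlying graph is a forest and there are only two immoralities. The least quantifier depth of a first-order formula defining the arrows over $n$ nodes is $\log_2 n$, up to an additive constant. Finally, deciding whether a vector indexed by pairs and triples comes from a BN structure is complete for nondeterministic logarithmic space, and so is orientation in the presence of prescribed arrows.

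## 1 Introduction

Learning a Bayesian network (BN) structure by maximizing a quality criterion can be turned into a linear optimization problem. For this purpose Studený, Hemmecke and Lindner (2010) introduced the *characteristic imset*. It is a 0-1-vector which identifies the BN structure, and every score equivalent decomposable criterion is an affine function of it. The resulting polytopes are still being studied; see (Coons, Hollering and Chakrabarty Paul, 2026).

The outcome of learning is usually presented as the *essential graph* (Andersson, Madigan and Perlman, 1997), so one has to translate between the two representatives. In (Studený et al., 2010) the two directions look quite different. Each component of the imset is obtained from the essential graph by a direct formula. In the opposite direction, direct formulas give only the adjacencies and immoralities. The other arrows are found by applying the orientation rules of Meek (1995) until nothing changes. Over $n$ nodes this may take about $n$ rounds, even if all applicable rules are used simultaneously.

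That paper closes with two questions on reconstruction. The first, how to get the components for large sets from those for pairs and triples, was answered by Hemmecke, Lindner and Studený (2010). The second is whether Meek's rules can be avoided.

Several other procedures for obtaining the essential graph are known. One can build an acyclic directed graph by removing nodes one at a time (Dor and Tarsi, 1992) and then label its arrows (Chickering, 1995). Wienöbst, Bannach and Liśkiewicz (2021) carry out the first step in time $O(n^3)$. Safaeian, Salehkaleybar and Tabandeh (2022) accelerate Meek's rules by dynamic programming. Studený and Vomlel (2009) give a recursive procedure starting from the standard imset, and Studený and Haws (2014) use integer programming. None of these is a direct description of the arrows, and we know of no earlier algorithm working in logarithmic space.

In this paper we give such a description and prove that it cannot be substantially simplified. In the first three results the input is assumed to come from a BN structure.

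- The arrows of the essential graph are characterized by undirected connectivity in induced subgraphs specified directly by the imset (Theorem 1).
- The essential graph, and also an acyclic directed graph defining the structure, can be computed in logarithmic space (Theorem 2). Both tasks are complete for the class $\mathsf L$ (Theorem 3 and Corollary 1).
- A first-order formula for the arrows needs quantifier depth $\log_2 n-O(1)$, and depth $\log_2 n+O(1)$ suffices (Theorem 4). This needs no complexity assumption.
- Checking that a vector indexed by pairs and triples comes from a BN structure is complete for $\mathsf{NL}$. So are the orientation problems with prescribed arrows (Theorem 5).

Thus reconstruction is exactly as hard as undirected connectivity, whereas recognition is exactly as hard as directed reachability.

The paper is organized in the following way. Section 2 collects the definitions and the results we use. Section 3 proves the connectivity criterion, and Section 4 derives the algorithm. Section 5 contains the lower bounds. Section 6 treats recognition and prescribed arrows. Open questions are mentioned in Conclusions.

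## 2 Basic concepts

### 2.1 Graphical concepts

Our graphs have a set $N$ of $n$ nodes. Two nodes are joined by at most one edge, which is an *arrow* $a\to b$ or an undirected edge $a-b$. We write $ad(v)$ for the set of nodes adjacent to $v$, and $pa_G(v)$ for the set of parents of $v$ in $G$. The *skeleton* is obtained by forgetting all directions.

A *path* is a sequence of distinct nodes $v_0,\dots,v_k$, $k\ge 0$, in which consecutive nodes are adjacent. Directions are ignored unless we call the path *directed*. The path is *chordless* if no other two of its nodes are adjacent. A shortest path between two nodes in an induced subgraph is chordless. An undirected graph is *chordal* if it has no chordless cycle of length at least 4.

An *immorality* is an induced subgraph $a\to c\leftarrow b$, and a *flag* is an induced subgraph $a\to b-c$. A *chain graph* is a graph without semi-directed cycles. These are cycles which contain an arrow and have all their arrows pointing the same way.

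### 2.2 Essential graph

Two acyclic directed graphs are *equivalent* if they define the same BN structure. This holds iff they have the same skeleton and immoralities (Verma and Pearl, 1991). The *essential graph* $G^*$ has the skeleton of $G$. Its arrows are those shared by all acyclic directed graphs equivalent to $G$, and its other edges are undirected. We need two known facts.

**(F1)** If $H$ is a chain graph without flags that has the same skeleton and immoralities as $G$, then every arrow of $G^*$ is an arrow of $H$; see Lemma 2 and Corollary 4 in (Studený, 2004).

**(F2)** The undirected edges of $G^*$ form a chordal graph $U$. The acyclic directed graphs equivalent to $G$ are exactly those obtained from $G^*$ by directing $U$ acyclically and without immoralities (Andersson et al., 1997).

### 2.3 Characteristic imset

The characteristic imset $c_G$ of an acyclic directed graph $G$ is a 0-1-vector indexed by the sets $A\subseteq N$ with $|A|\ge2$. By Theorem 1 in (Studený et al., 2010),

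$$c_G(A)=1 \iff A\setminus\{i\}\subseteq pa_G(i)\ \text{ for some } i\in A. \tag{1}$$

By Corollary 1 there, $a$ and $b$ are adjacent iff $c_G(\{a,b\})=1$, and

$$a\to v\leftarrow b \text{ is an immorality} \iff c_G(\{a,b,v\})=1,\ \ c_G(\{a,b\})=0. \tag{2}$$

We call the restriction of $c_G$ to sets of cardinality 2 and 3 the *truncated imset*. Two acyclic directed graphs are equivalent iff their truncated imsets agree. Our algorithms read only these $O(n^3)$ components. In the examples of Section 5 all other components vanish, so the lower bounds there also hold with access to the whole of $c_G$.

### 2.4 Complexity classes

The classes $\mathsf L$ and $\mathsf{NL}$ consist of the problems decidable in deterministic and nondeterministic logarithmic working space. Both lie in $\mathsf{NC}^2$, so their problems have parallel algorithms using polylogarithmic time and polynomially many processors. Hardness refers to reductions computed by uniform circuits of constant depth and polynomial size. If a problem has an assumption on its input, the reduction must produce inputs satisfying it.

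Functions computable in logarithmic space are closed under composition. Whether two nodes of an undirected graph are connected can be decided in $\mathsf L$ (Reingold, 2008).

The class $\mathsf{NL}$ is closed under complement (Immerman, 1988; Szelepcsényi, 1988). Consequently, a problem solved by composing a fixed number of logarithmic-space computations with queries to $\mathsf{NL}$ is itself in $\mathsf{NL}$. Reachability in acyclic directed graphs is $\mathsf{NL}$-complete, and so is testing acyclicity; see (Jones, 1975) together with the closure under complement.

## 3 Connectivity criterion

Throughout this section $G$ is an acyclic directed graph. The idea is to group the nodes according to their immoralities. Edges between different groups can then be directed locally.

**Definition 1.** For $v\in N$, let $im(v)$ be the set of nodes $u$ such that $u\to v$ belongs to an immorality. By (2),

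$$im(v)=\{u\ne v;\ c_G(\{u,w,v\})=1 \text{ and } c_G(\{u,w\})=0 \text{ for some } w\ne u,v\}.$$

A *layer* is a maximal set of nodes with the same set $im(v)$. The set of *outer parents* of $v$ is

$$op(v)=\{u\in pa_G(v);\ im(u)\neq im(v)\}.$$

The definition of an immorality gives:

$$\text{if } u\to v \text{ and } u\notin im(v), \text{ then } u \text{ is adjacent to every other parent of } v. \tag{3}$$

Since $u\notin im(u)$, property (3) applies to every arrow whose ends lie in one layer.

Outer parents were defined by means of $G$, but they can be read off from the imset.

**Lemma 1.** *Let $u$ and $v$ be adjacent nodes in different layers. Then $u\to v$ in $G$ iff one of the following holds:*

(a) *$u\in im(v)$,*

(b) *$v\notin im(u)$ and $im(u)\not\subseteq ad(v)$,*

(c) *$im(u)\subsetneq im(v)\subseteq ad(u)$.*

*Proof.* First observe that

$$p\to q \ \text{ and }\ im(p)\subseteq ad(q) \quad\text{imply}\quad im(p)\subseteq im(q). \tag{4}$$

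Indeed, the two parents in an immorality at $p$ are adjacent to $q$. By acyclicity they are parents of $q$, so they form an immorality at $q$.

Let $u\to v$, so that $v\notin im(u)$, and suppose that (a) and (b) fail. Then $im(u)\subseteq ad(v)$, and (4) gives $im(u)\subseteq im(v)$. The inclusion is strict because the layers differ. By (3), $im(v)\subseteq ad(u)$. Thus (c) holds.

Now let $v\to u$. Then (a) fails. If $v\notin im(u)$, then $im(u)\subseteq ad(v)$ by (3), so (b) fails. If $im(v)\subseteq ad(u)$, then $im(v)\subseteq im(u)$ by (4), so (c) fails. □

Thus the sets $ad(v)$ and $op(v)$, and the layers, are given by fixed first-order formulas in the truncated imset. The main result describes all arrows in these terms.

**Theorem 1.** *Let $a$ and $b$ be adjacent in an acyclic directed graph $G$, and let $\Lambda$ be the layer of $b$. Then $a\to b$ in $G^*$ iff there is a node $x\notin\Lambda$ such that the subgraph of the skeleton induced by $\Lambda\cup\{x\}$ contains*

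(i) *a path from $x$ to $b$ avoiding $op(x)$, and*

(ii) *a path from a node of $\{x\}\cup op(x)$ to $a$ avoiding $(\{b\}\cup ad(b))\setminus\{a\}$.*

Before the proof we introduce some notation. Given a layer $\Lambda$ and a node $x\notin\Lambda$, put

$$T=\{x\}\cup(op(x)\cap\Lambda).$$

Let $R$ be the set of nodes of $\Lambda$ joined to $x$ by a path in $\Lambda\cup\{x\}$ avoiding $op(x)$. The sets $R$ and $T$ are disjoint, and

$$\text{every node of } \Lambda\cup\{x\} \text{ adjacent to a node of } R \text{ lies in } R\cup T. \tag{5}$$

**Definition 2.** An *entering path* for $(\Lambda,x)$ is a chordless path $v_0,\dots,v_k$, $k\ge1$, with $v_0\in T$ and $v_1,\dots,v_k\in R$.

By Lemma 1, the entering paths depend only on the truncated imset. Their definition does not refer to the directions of edges inside a layer.

**Lemma 2.** *Every entering path is directed as $v_0\to v_1\to\dots\to v_k$ in $G$.*

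*Proof.* Let $R'$ be the set of nodes of $\Lambda$ reachable from $x$ by a directed path within $\Lambda\cup\{x\}$. We first show $R\subseteq R'$.

Suppose that $u\in\Lambda\setminus R'$ is adjacent to a node of $R'\cup\{x\}$. Take a shortest directed path $x=w_0\to\dots\to w_j$ within $\Lambda\cup\{x\}$ whose last node is adjacent to $u$. As $u\notin R'$, we have $u\to w_j$. If $j\ge1$, this arrow lies inside $\Lambda$. Then $u$ is adjacent to $w_{j-1}$ by (3), contrary to the choice of the path. Hence $j=0$ and $u\in op(x)$. So a path from $x$ within $\Lambda\cup\{x\}$ can leave $R'\cup\{x\}$ only through $op(x)$, which proves $R\subseteq R'$.

In particular, $v_1$ is a descendant of $x$. Since $v_0$ is $x$ or a parent of $x$, acyclicity gives $v_0\to v_1$.

Suppose that $v_{i-1}\to v_i$, where $1\le i<k$. The nodes $v_i$ and $v_{i+1}$ lie in $\Lambda$. By (3), an arrow $v_{i+1}\to v_i$ would make $v_{i+1}$ adjacent to $v_{i-1}$. The path is chordless, so $v_i\to v_{i+1}$. □

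*Proof of Theorem 1.* We first check that (i) and (ii) hold for $x$ iff some entering path for $(\Lambda,x)$ ends with $a,b$. Given such a path, $b\in R$ yields (i), and deleting $b$ from it yields (ii).

Conversely, (i) says that $b\in R$. A shortest path satisfying (ii) is chordless and has only its first node in $T$. It stays chordless when $b$ is appended. Going backwards from $b$ and using (5), we see that all its nodes except the first lie in $R$. So it is an entering path.

Let $H$ be obtained from the skeleton by directing $a\to b$ whenever $a,b$ ends an entering path for some pair $(\Lambda,x)$. We must show $H=G^*$. Lemma 2 applies to every acyclic directed graph equivalent to $G$. Hence $H$ is well defined, and all its arrows are arrows of $G^*$. For the converse we verify the assumptions of (F1).

An arrow $x\to b$ of $G$ between different layers is itself an entering path, for the layer of $b$ and the node $x$. So it belongs to $H$. It follows that every undirected edge of $H$ lies inside a layer, and that $H$ has the same immoralities as $G$.

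The key property is:

$$u\to a \ \text{ and }\ a-b \ \text{ in } H \quad\text{imply}\quad u\to b \text{ in } H. \tag{6}$$

Let $v_0,\dots,v_k$ be an entering path for $(\Lambda,x)$ with $v_{k-1}=u$ and $v_k=a$. The node $b$ is not on this path, because it is adjacent to $a$ and differs from $u$. It lies in $\Lambda$, hence in $R\cup T$ by (5). If $b\in T$, then $b,a$ would be an entering path, so $b\in R$. Let $i$ be the least index such that $v_i$ is adjacent to $b$.

- If $i=k$, then $v_0,\dots,v_k,b$ is an entering path, which gives $a\to b$ in $H$.
- If $i\le k-2$, then $v_0,\dots,v_i,b,a$ is an entering path, which gives $b\to a$ in $H$.

Both cases contradict $a-b$. Therefore $i=k-1$, and the entering path $v_0,\dots,v_{k-1},b$ proves (6).

By (6), $H$ has no flags. Suppose that it has a semi-directed cycle. Repeatedly replacing a section $u\to a-b$ by $u\to b$ turns this into a directed cycle of $H$, and hence of $G$, which is impossible. So $H$ is a chain graph, and by (F1) every arrow of $G^*$ is an arrow of $H$. □

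**Example.** Let $G$ have the arrows $w\to x$, $p\to x$, $x\to q$, $p\to q$, $p\to r$, $q\to r$, $r\to s$ and $w\to t$. One layer is $\{x\}$, and the remaining nodes form the other layer $\Lambda$. For $(\Lambda,x)$ we get $T=\{x,w,p\}$ and $R=\{q,r,s\}$. The entering paths $(p,q)$, $(p,r)$, $(x,q,r)$ and $(p,r,s)$ direct four edges inside $\Lambda$. Neither $w$ nor $t$ lies in $R$, so $w-t$ is the only undirected edge of $G^*$.

## 4 Reconstruction in logarithmic space

To obtain an acyclic directed graph as well, we have to direct the chordal graph in (F2). Connectivity tests and parallel algorithms for chordal graphs are classical (Reif, 1984; Naor, Naor and Schäffer, 1989). We include a short rule suited to our purpose.

Fix a linear ordering of $N$. For an edge $a-b$ of a chordal graph $U$, let $S(a,b)$ be the set of first nodes of chordless paths ending with $a,b$. This is the connected component of $a$ after deleting $b$ and all neighbours of $b$ other than $a$. Put $\mu(a,b)=\min S(a,b)$.

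**Lemma 3.** *The rule "$a\to b$ iff $\mu(a,b)<\mu(b,a)$" directs every edge of a chordal graph $U$. The result is acyclic and has no immoralities.*

*Proof.* Suppose that $S(a,b)$ and $S(b,a)$ meet. Then some path from $a$ to $b$ uses neither the edge $a-b$ nor a common neighbour of $a$ and $b$. A shortest such path closes a chordless cycle of length at least 4. Hence the two sets are disjoint, and every edge gets a direction.

Let $a$ and $c$ be distinct non-adjacent neighbours of $b$. A chordless path ending with $a,b$ stays chordless when $c$ is appended. Otherwise, the last neighbour of $c$ before $a$ would close a chordless cycle of length at least 4. Thus $S(a,b)\subseteq S(b,c)$, and likewise $S(c,b)\subseteq S(b,a)$. An immorality $a\to b\leftarrow c$ would give the contradiction

$$\mu(b,c)\le\mu(a,b)<\mu(b,a)\le\mu(c,b)<\mu(b,c).$$

A shortest directed cycle has no chord, so it is a triangle $a\to b\to c\to a$. We may assume that $v=\mu(a,b)$ is the least of $\mu(a,b)$, $\mu(b,c)$ and $\mu(c,a)$. Take a chordless path from $v$ ending with $a,b$. It does not contain $c$. Let $w$ be its first node adjacent to $c$.

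If $w=a$, then $\mu(a,c)\le v\le\mu(c,a)$, contrary to $c\to a$. Otherwise $w$ precedes $a$, and $v,\dots,w,c,b$ is chordless. Then $\mu(c,b)\le v\le\mu(b,c)$, contrary to $b\to c$. □

**Theorem 2.** *Given the truncated imset of an acyclic directed graph $G$, one can compute $G^*$ and an acyclic directed graph equivalent to $G$ in deterministic space $O(\log n)$.*

*Proof.* By Definition 1 and Lemma 1, membership in $ad(v)$, $op(v)$ and the layer of $v$ can be tested by a fixed number of nested loops over $N$. For each ordered adjacent pair $a,b$, run through the choices of $x$ and of the first node of the path in (ii). Test (i) and (ii) by Reingold's algorithm. By Theorem 1 this gives $G^*$.

The values $\mu(a,b)$ for the undirected part of $G^*$ are found by further connectivity tests. Lemma 3 and (F2) then give an equivalent acyclic directed graph. □

## 5 Lower bounds

One might hope to remove the connectivity tests from Theorem 1 and obtain a rule as simple as (2). We show that this is impossible, because the direction of a single edge can encode an arbitrary logarithmic-space computation.

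A *branching program* is an acyclic directed multigraph with a start node and two terminal nodes, *accept* and *reject*. Each non-terminal node tests one input bit and has two outgoing arcs, labelled 0 and 1. An input $\xi$ selects one arc at each such node. It is accepted if the selected arcs lead from the start to *accept*. The selected arcs form a forest, which is the standard source of $\mathsf L$-hardness results (Cook and McKenzie, 1987).

**Theorem 3.** *For every branching program with $m$ nodes there are a set $N$ of $2m+4$ nodes, nodes $a,b\in N$, and acyclic directed graphs $G_\xi$ over $N$, one for each input $\xi$, such that:*

(i) *the skeleton of $G_\xi$ is a forest, and $G_\xi$ has exactly two immoralities;*

(ii) *as a function of $\xi$, each component of $c_{G_\xi}$ is a constant, an input bit or a negated input bit, and it vanishes for sets of cardinality at least 4;*

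(iii) *$a\to b$ in $G_\xi^*$ if $\xi$ is accepted, and $b\to a$ in $G_\xi^*$ otherwise.*

*Proof.* Take two copies of the program, keep the arcs selected by $\xi$, and forget their directions. Each copy splits into two trees, one for each terminal node. Let $a$ and $b$ be the start nodes of the first and the second copy, and join them by an edge. The result is a forest.

Call two nodes *special*: the node *accept* of the first copy and the node *reject* of the second. The tree containing the edge $a-b$ contains exactly one special node. This node is on the side of $a$ if $\xi$ is accepted, and on the side of $b$ otherwise. In particular, no tree contains both special nodes.

Direct each tree away from its special node, or away from an arbitrary node if it has none. Then give each special node two new parents. This defines $G_\xi$, and (i) holds.

Every non-special node has at most one parent. By (1), the only non-zero components for sets of cardinality at least 3 are those of the two immoralities, and these sets do not depend on $\xi$. Since the program is acyclic, all its arcs between two given nodes leave the same one of them. So the adjacency of two nodes depends on at most one input bit. This gives (ii).

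In any equivalent acyclic directed graph the two immoralities are present, and there are no others. As the skeleton is a forest, all remaining edges in the tree of a special node must point away from that node. This gives (iii). □

**Corollary 1.** *Deciding whether $a\to b$ in $G^*$, given the truncated imset of an acyclic directed graph $G$, is $\mathsf L$-complete. Producing any acyclic directed graph equivalent to $G$ is $\mathsf L$-hard. For every fixed $t\ge2$, circuits of depth $t$ with unbounded fan-in AND and OR gates and negated inputs need size $2^{\Omega(n^{1/(t-1)})}$ for either task.*

*Proof.* Membership in $\mathsf L$ is Theorem 2. The configurations of a logarithmic-space machine with a step counter form a uniform branching program of polynomial size, so Theorem 3 gives hardness.

The parity of $k$ bits has a branching program with $2k+1$ nodes. By Theorem 3, substituting constants and literals into a circuit for either task gives a circuit for the parity of $\Omega(n)$ bits. The size bound is then that of Håstad (1986). □

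We can also measure how long a direct description must be. Consider first-order formulas whose variables range over nodes and whose atoms are equalities and statements $c_G(\{v_1,\dots,v_j\})=1$ about distinct nodes. By (2), quantifier depth 1 suffices to define the arrows that belong to immoralities.

**Theorem 4.** *Consider the acyclic directed graphs, with any number of nodes, whose chordless paths have at most $\ell$ edges. The least quantifier depth of a formula $\varphi(a,b)$ defining the arrows of $G^*$ for all these graphs is $\log_2\ell$, up to an absolute additive constant. For the class of all acyclic directed graphs with $n$ nodes it is $\log_2 n$, up to an absolute additive constant.*

*Proof.* Two nodes are at distance at most $2^{j+1}$ iff some node is at distance at most $2^j$ from both. The subgraphs in Theorem 1 are defined by formulas of bounded depth. So distance at most $2^j$ in them is expressible with depth $j+O(1)$. They are induced subgraphs of the skeleton, so their shortest paths are chordless, and $j=\lceil\log_2\ell\rceil$ suffices. For graphs with $n$ nodes take $\ell=n$.

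For the lower bound fix $k\ge0$ and put $m=2^{k+3}$ and $h=m/2$. Let $G$ consist of two disjoint paths $v_1\to\dots\to v_m$ and $w_1\to\dots\to w_m$, two further nodes forming an immorality $y\to v_1\leftarrow z$, and possibly isolated nodes. Then $v_h\to v_{h+1}$ in $G^*$, while $w_h-w_{h+1}$ is undirected.

We show that no formula of depth $k$ separates these two pairs. It suffices to give a winning strategy for the duplicator in the $k$-round Ehrenfeucht–Fraïssé game on two copies of the structure. We use the usual distance strategy; see (Libkin, 2004).

Initially, match $(v_h,v_{h+1})$ in the first copy with $(w_h,w_{h+1})$ in the second, and match each of the four path ends with itself. The *offset* of two nodes on the same path is the difference of their indices. For nodes on different paths it is infinite. With $j$ rounds left, the duplicator maintains the following condition: if two matched path nodes have offset of absolute value at most $2^j$ in either copy, then their partners have the same offset. This holds for $j=k$.

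Suppose that $j\ge1$ rounds are left and a node $p$ is chosen in one of the copies.

- If $p$ is outside the two paths, answer with the same node.
- If $p$ is within distance $2^{j-1}$ of a matched path node $q$, answer with the node having the same offset from the partner of $q$. It exists because the path ends are matched with themselves. The triangle inequality preserves the condition.
- Otherwise, answer with a path node at distance more than $2^{j-1}$ from all matched path nodes. It exists because at most $(6+k-j)(2^j+1)\le12\cdot2^k<2m$ nodes are excluded.

At the end, the matching preserves equality and adjacency, and each of $y,z,v_1$ can be matched only with itself. Hence it preserves all atoms, and the duplicator wins.

The example is available whenever $\ell\ge2^{k+3}$, or $n\ge2^{k+4}+2$, respectively. This proves both lower bounds. □

In particular, if chordless paths have bounded length, then one fixed formula gives the essential graph for every number of nodes.

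## 6 Recognition and prescribed arrows

So far the input was assumed to come from a BN structure. Hemmecke, Lindner and Studený (2010) test this assumption by constructing a candidate graph and comparing its imset with the input. Combining their idea with Theorem 2 gives the exact complexity of the test.

We also treat *background knowledge* in the form of a set $K$ of prescribed arrows (Meek, 1995). Call $K$ *consistent* with a truncated imset if some acyclic directed graph with that truncated imset contains $K$.

For a set $K$ of ordered pairs of adjacent nodes of a chordal graph $U$, let $\bar K$ be its least superset with the following property: if $u\to v$ is in $\bar K$, and $w\neq u$ is adjacent to $v$ but not to $u$, then $v\to w$ is in $\bar K$. The next proof uses a graph search that respects the given arrows, an idea found in (Wienöbst et al., 2021).

**Lemma 4.** *A chordal graph $U$ can be directed acyclically, without immoralities and so as to contain $K$, iff $\bar K$ has no directed cycle. Here two opposite arrows count as a cycle.*

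*Proof.* Any such orientation contains $\bar K$, so the condition is necessary.

For sufficiency, visit the nodes one by one, always choosing a node with the largest number of visited neighbours. In a chordal graph the earlier neighbours of each node are then pairwise adjacent, however ties are broken (Tarjan and Yannakakis, 1984). Directing the edges from earlier to later nodes thus creates no cycle and no immorality.

It remains to break ties so that no arrow of $\bar K$ ever leads from an unvisited node to a visited one. Suppose this holds so far, and let $W$ be the set of unvisited nodes with the largest number of visited neighbours. As $\bar K$ is acyclic, some $w\in W$ receives no arrow of $\bar K$ from $W$.

Suppose that $u\to w$ is in $\bar K$ for an unvisited $u\notin W$. Then $w$ has more visited neighbours than $u$, so one of them, say $s$, is not adjacent to $u$. Hence $w\to s$ is in $\bar K$, a contradiction. So $w$ can be visited next. □

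**Theorem 5.** *Each of the following problems is $\mathsf{NL}$-complete.*

(a) *Given a 0-1-vector indexed by the subsets of $N$ of cardinality 2 and 3, decide whether it is a truncated imset.*

(b) *Given a truncated imset and a set $K$ of arrows, decide whether $K$ is consistent with it.*

(c) *Given a truncated imset, a consistent set $K$ and adjacent nodes $a,b$, decide whether $a\to b$ in every acyclic directed graph that has this truncated imset and contains $K$.*

*Proof.* (a) The tests used in Theorem 2 can be evaluated in logarithmic space on any input vector. Reject unless they give each edge exactly one direction. Otherwise, accept iff the resulting graph is acyclic and its truncated imset, computed by (1), equals the input. This is correct by Theorem 2, and it places the problem in $\mathsf{NL}$.

For hardness, take a directed graph $\Gamma$ without loops, in which opposite arcs are allowed. Subdivide every arc. Then give every node $v$ of the subdivided graph a new parent $v'$ adjacent to nothing else. Define $c$ on pairs and triples by applying the right-hand side of (1) to this graph.

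If $\Gamma$ is acyclic, then $c$ is a truncated imset. Conversely, let $c$ be the truncated imset of $G$. For each arrow $u\to v$ of the subdivided graph we have $c(\{u,v',v\})=1$ and $c(\{u,v'\})=0$. By (2), $u\to v$ in $G$. Hence $\Gamma$ is acyclic.

(b) Compute $G^*$, and reject unless each member of $K$ is an arrow of $G^*$ or lies on an undirected edge. By (F2), it remains to apply Lemma 4 to the undirected part $U$ and the members of $K$ lying on it. Their closure is found by reachability in a directed graph whose nodes are the ordered adjacent pairs of $U$. One acyclicity test finishes the computation, so the problem is in $\mathsf{NL}$.

For hardness, take the truncated imset with all components equal to 1. Its acyclic directed graphs correspond to the linear orderings of $N$. Thus $K$ is consistent iff it is acyclic.

(c) The answer is positive iff $K\cup\{b\to a\}$ is inconsistent, so the problem is in $\mathsf{NL}$ by (b). For the all-ones imset and an acyclic $K$, the answer is positive iff $a$ precedes $b$ in every linear ordering extending $K$. This holds iff $K$ contains a directed path from $a$ to $b$, which gives hardness. □

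The extension problem of Dor and Tarsi (1992) asks whether the undirected edges of a partially directed graph can be directed so that the result is acyclic and has no new immorality.

**Corollary 2.** *The extension problem is in $\mathsf{NL}$, and hence in $\mathsf{NC}^2$.*

*Proof.* Put $c(A)=1$ for adjacent pairs, for triples of pairwise adjacent nodes, and for triples forming an immorality. Put $c(A)=0$ for all other pairs and triples. By (1) and (2), an extension exists iff $c$ is a truncated imset and the given arrows are consistent with it. Apply parts (a) and (b) of Theorem 5. □

## Conclusions

Meek's rules are not needed to pass from the characteristic imset to the essential graph. Once the nodes are grouped into layers, a fixed formula directs the edges between layers, and undirected connectivity settles the rest. The lower bounds show that connectivity cannot be replaced by anything simpler. Unless $\mathsf L=\mathsf{NL}$, the logarithmic-space bound extends neither to recognition nor to prescribed arrows.

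Two questions remain. The standard imset can be obtained from the truncated characteristic imset in logarithmic space, by applying its defining formula to the graph from Theorem 2. We do not know whether this translation is also $\mathsf L$-hard. It would also be interesting to know whether a counterpart of layers can replace the orientation rules for ancestral graphs, which describe models with hidden variables.
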